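\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bK}{\mathbb{K}}
\newcommand{\rng}[1]{\mathcal{C}(#1)}
\newcommand{\nullsp}[1]{\mathcal{N}(#1)}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\linsp}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of the Characterization of the Reverse Order Law\\ for the Moore--Penrose Pseudoinverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\k{e}dzierski described, in terms of singular vectors, all pairs of real or complex matrices with $(AB)^+=B^+A^+$. His proof relies on Greville's theorem in both directions. We give a short proof that uses only the singular value decomposition and the spectral theorem. The law makes the matrices $B(AB)^+A$ and $BB^+A^+A$ equal, and comparing their fixed vectors gives $\rng{BB^*A^*}=\rng{A^*}\cap\rng{B}$ at once. One cycle of implications then yields the characterization, and Greville's range criterion with it.
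\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bK$ be $\mathbb{R}$ or $\mathbb{C}$. The Moore--Penrose pseudoinverse $M^+$ of a matrix $M$ over $\bK$ is the only solution $X$ of the equations of Penrose~\cite{Penrose}
\begin{equation}\label{eq:penrose}
MXM=M,\qquad XMX=X,\qquad (MX)^*=MX,\qquad (XM)^*=XM.
\end{equation}
The reverse order law $(AB)^+=B^+A^+$ is true for invertible factors, and for the factors of a rank decomposition, but it can fail. For instance,
\begin{equation}\label{eq:example}
A=\begin{bmatrix}1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\2\end{bmatrix}
\quad\text{give}\quad (AB)^+=1,\quad B^+A^+=\tfrac15 .
\end{equation}
The classical criterion comes from~\cite{Greville}, see also~\cite[p.~160]{BenGreville}.

\begin{theorem}[Greville]\label{thm:greville}
Matrices $A\in\bK^{m\times n}$ and $B\in\bK^{n\times k}$ satisfy $(AB)^+=B^+A^+$ if and only if
\begin{equation}\label{eq:greville}
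\rng{A^*AB}\subset\rng{B}\quad\text{and}\quad\rng{BB^*A^*}\subset\rng{A^*}.
\end{equation}
\end{theorem}

K\k{e}dzierski~\cite{Ked} turned this test into a construction of all solutions. His main theorem is the following one~\cite[Theorem~1.2]{Ked}, together with a sufficient and a necessary condition on singular vectors~\cite[Theorems~3.1 and~5.2]{Ked}. Those two conditions are contained in Theorems~\ref{thm:sufficient} and~\ref{thm:necessary} below.

\begin{theorem}[K\k{e}dzierski]\label{thm:main}
For any $A\in\bK^{m\times n}$ and $B\in\bK^{n\times k}$, each of the statements below implies all the others.
\begin{enumerate}[i)]
\item $(AB)^+=B^+A^+$.
\item For some reduced SVDs $A=U_A\Sigma_AV_A^*$ and $B=U_B\Sigma_BV_B^*$, with the singular values listed in a suitable order,
\[V_A^*U_B=\begin{bmatrix}Q&0\\0&0\end{bmatrix},\]
where $Q$ is unitary and any of the blocks may be empty.
\item $\rng{A^*AB}=\rng{BB^*A^*}$.
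\item $\big((A^*A)(BB^*)\big)^+=(BB^*)^+(A^*A)^+$.
\item $(A^+A)(BB^*)=(BB^*)(A^+A)$ and $(BB^+)(A^*A)=(A^*A)(BB^+)$.
\end{enumerate}
\end{theorem}

Condition v) already appears in~\cite{Greville}, and iii) is a form of Arghiriade's condition $\rng{A^*ABB^*}=\rng{BB^*A^*A}$, see~\cite{Arghiriade} and~\cite[p.~161]{BenGreville}. Tian~\cite{Tian} surveys many further criteria. Versions for operators and $C^*$-algebras are in~\cite{Bouldin,Izumino,Boasso}, and Karpowicz and Strang~\cite{KS} outline a geometric explanation of~\eqref{eq:greville}.

The shortest earlier route to Theorem~\ref{thm:main} that we know has two layers. First, both directions of Theorem~\ref{thm:greville} are proved by manipulating the Penrose equations for $B^+A^+$. Then the other conditions are compared with~\eqref{eq:greville}, as in~\cite{Ked}.

In this paper the first layer is removed. We regard the law as an equality of two square matrices,
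\[B(AB)^+A=BB^+A^+A.\]
The fixed vectors of either side can be read off for arbitrary $A$ and $B$, and equating them gives iii). From there the proof runs once around the cycle
\[
\text{i)}\Rightarrow\text{iii)}\Rightarrow\eqref{eq:greville}\Rightarrow\text{v)}\Rightarrow
\text{condition on singular vectors}\Rightarrow\text{ii)}\Rightarrow\text{i)},
\]
and iv) follows by applying the result to the pair $A^*A$, $BB^*$. No criterion for the reverse order law is quoted, and Theorem~\ref{thm:greville} is proved along the way. Table~\ref{tab:compare} compares the two routes, and Remark~\ref{rem:credit} gives the sources of the individual steps. The results of~\cite{Ked} on weaker generalized inverses are not treated here.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{3.3cm}|p{6.3cm}|p{4.6cm}}
Step & In \cite{Ked} & Here\\ \hline
i) $\Rightarrow$ iii) & Greville's theorem, construction of both SVDs, comparison of ranges & equal matrices fix the same vectors\\
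singular vectors $\Rightarrow$ i) & entrywise check of \eqref{eq:greville}, then Greville's theorem & one matrix product\\
v) $\Rightarrow$ i), iii) $\Rightarrow$ i) & Greville's theorem & no separate argument\\
equality of the spans in \eqref{eq:spans} & expansion of one eigenbasis in another & each span is $\rng{A^*}\cap\rng{B}$
\end{tabular}
\caption{The earlier proof and the present one}
\label{tab:compare}
\end{table}

\section{Notation}\label{sec:notation}

Throughout, $A\in\bK^{m\times n}$ and $B\in\bK^{n\times k}$ are arbitrary matrices of ranks $r_A$ and $r_B$. We write $M^*$, $\rng{M}$ and $\nullsp{M}$ for the conjugate transpose, the column space and the null space of $M$. The orthogonal projection onto $\rng{M}$ is $P_M$. For a square matrix $E$ we put $\Fix(E)=\{x\mid Ex=x\}$.

In an SVD $M=U\Sigma V^*$ the matrices $U,V$ are unitary and the singular values are in non-increasing order. In a \emph{reduced} SVD the matrices $U,V$ have $\rank M$ orthonormal columns, and $\Sigma$ is diagonal with positive diagonal entries in any order. Given SVDs of $A$ and $B$, of either kind, $v_j$ is the $j$-th column of $V_A$ and $u_i$ is the $i$-th column of $U_B$. Thus $v_1,\dots,v_{r_A}$ span $\rng{A^*}$ and $u_1,\dots,u_{r_B}$ span $\rng{B}$.

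We use two textbook facts~\cite[Chapter~2]{HJ}. Commuting Hermitian matrices have a common orthonormal eigenbasis. Any orthonormal eigenbasis of $A^*A$, sorted by non-increasing eigenvalue, forms the matrix $V_A$ of an SVD of $A$.

If $U,V$ have orthonormal columns and $T$ is invertible, then inspection of~\eqref{eq:penrose} gives
\begin{equation}\label{eq:pinv}
(UTV^*)^+=VT^{-1}U^*.
\end{equation}
Applied to a reduced SVD of $M$, this yields the familiar identities
\[\rng{M^+}=\rng{M^*},\qquad MM^+=P_M,\qquad M^+M=P_{M^*},\qquad (M^*)^+=(M^+)^*.\]
By the last of them, replacing $(A,B)$ with $(B^*,A^*)$ preserves the reverse order law. The words ``by symmetry'' refer to this replacement. It exchanges $A^*A$ with $BB^*$, $P_{A^*}$ with $P_B$, and $V_A$ with $U_B$. Roman numerals refer to Theorem~\ref{thm:main}.

\section{Sufficient Condition}\label{sec:sufficient}

\begin{theorem}\label{thm:sufficient}
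Suppose that for some SVDs of $A$ and $B$, reduced or not, and some possibly empty set $J\subset\{1,\dots,r_A\}$,
\begin{equation}\label{eq:suff}
\linsp\big(u_i\mid i\le r_B,\ u_i\notin\nullsp{A}\big)=\linsp\big(v_j\mid j\in J\big).
\end{equation}
Then ii) holds. Moreover, ii) always implies i).
\end{theorem}

\begin{proof}
Pass to reduced SVDs, ordered so that the vectors listed in~\eqref{eq:suff} come first, and write $V_A=[V_1\ V_2]$, $U_B=[U_1\ U_2]$ accordingly. The columns of $V_1$ and of $U_1$ are orthonormal bases of the same space, so $Q=V_1^*U_1$ is unitary and $V_2^*U_1=0$. The columns of $U_2$ lie in $\nullsp{A}$, so $V_A^*U_2=0$. This is ii).

Now assume ii), with $Q$ of size $s$. Let $U,V$ consist of the first $s$ columns of $U_A,V_B$, and let $D_A,D_B$ be the leading $s\times s$ blocks of $\Sigma_A,\Sigma_B$. Multiplying out the decompositions, we get
\[AB=U\,(D_AQD_B)\,V^*,\qquad B^+A^+=V\,(D_B^{-1}Q^*D_A^{-1})\,U^*.\]
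The middle factors are inverse to each other, so~\eqref{eq:pinv} gives i). (For $s=0$ both products are zero.)
\end{proof}

\section{Necessary Condition}\label{sec:necessary}

The lemma below makes no assumption on $A$ and $B$.

\begin{lemma}\label{lem:fix}
\[\Fix\big(B(AB)^+A\big)=\rng{BB^*A^*},\qquad \Fix\big(BB^+A^+A\big)=\rng{A^*}\cap\rng{B}.\]
\end{lemma}

\begin{proof}
Put $M=AB$. A vector fixed by $BM^+A$ lies in $\rng{BM^+}$. Every vector of that space is fixed, because $BM^+A\cdot BM^+=BM^+MM^+=BM^+$. Finally, $\rng{BM^+}=\rng{BM^*}$.

The second matrix is $P_BP_{A^*}$, which fixes $\rng{A^*}\cap\rng{B}$. Conversely, if $x=P_BP_{A^*}x$, then $x\in\rng{B}$ and $\|x\|\le\|P_{A^*}x\|$. An orthogonal projection shortens every vector outside its range, so $x\in\rng{A^*}$.
\end{proof}

\begin{theorem}\label{thm:necessary}
The implications i) $\Rightarrow$ iii) $\Rightarrow$ \eqref{eq:greville} $\Rightarrow$ v) hold. If v) holds, then $A$ and $B$ have SVDs in which some columns of $V_A$ span $\rng{B}$, some columns of $U_B$ span $\rng{A^*}$, and
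\begin{equation}\label{eq:spans}
\linsp\big(u_i\mid i\le r_B,\ u_i\notin\nullsp{A}\big)=\rng{A^*}\cap\rng{B}=\linsp\big(v_j\mid j\le r_A,\ v_j\notin\nullsp{B^*}\big).
\end{equation}
\end{theorem}

\begin{proof}
Under i) the two matrices of Lemma~\ref{lem:fix} coincide, so $\rng{BB^*A^*}=\rng{A^*}\cap\rng{B}$. By symmetry $\rng{A^*AB}$ is the same space, which gives iii).

Condition iii) implies~\eqref{eq:greville}, since $\rng{BB^*A^*}\subset\rng{B}$ and $\rng{A^*AB}\subset\rng{A^*}$.

The first inclusion in~\eqref{eq:greville} says that $A^*AP_B=P_BA^*AP_B$. The right side is Hermitian, so $A^*AP_B=P_BA^*A$. By symmetry we obtain v).

Assume v), and take for $V_A$ a sorted common orthonormal eigenbasis of $A^*A$ and $P_B$. Each $v_j$ lies in $\rng{B}$ or in $\nullsp{B^*}$, so $\rng{B}$ is spanned by the $v_j\notin\nullsp{B^*}$. Also, $\rng{A^*}$ is spanned by the $v_j$ with $j\le r_A$. Two subspaces spanned by subsets of one basis meet in the span of the common vectors, and this is the second equality in~\eqref{eq:spans}. The choice of $U_B$ and the first equality follow by symmetry.
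\end{proof}

\section{Equivalent Conditions}\label{sec:equivalent}

\begin{proof}[Proof of Theorems~\ref{thm:greville} and~\ref{thm:main}]
Equation~\eqref{eq:spans} is an instance of~\eqref{eq:suff}. Hence Theorems~\ref{thm:necessary} and~\ref{thm:sufficient} close the cycle, and i), ii), iii), v) and~\eqref{eq:greville} are equivalent.

Apply the equivalence of i) and v) to the pair $A^*A$, $BB^*$, whose column spaces are $\rng{A^*}$ and $\rng{B}$. It shows that iv) holds exactly when $P_{A^*}$ commutes with $(BB^*)^2$ and $P_B$ commutes with $(A^*A)^2$. A positive semidefinite matrix is a polynomial in its square (interpolate $\sqrt{t}$ at the eigenvalues of the square). So the squares can be dropped, and what remains is v).
\end{proof}

This completes the proof. Two other results of~\cite{Ked}, the construction of all solutions and the projection criterion, follow directly.

\begin{corollary}\label{cor:construction}
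For a fixed $A$, the matrices $B$ with $(AB)^+=B^+A^+$ are exactly the products
\[B=[U_1\ U_2]\,\Sigma V^*,\]
where the columns of $U_1$ are an orthonormal basis of $\linsp(v_j\mid j\in J)$ for some SVD of $A$ and some $J\subset\{1,\dots,r_A\}$, the columns of $U_2$ are orthonormal and lie in $\nullsp{A}$, the matrix $\Sigma$ is diagonal with positive diagonal entries, and $V$ has orthonormal columns. Every rank from $0$ to $\min(n,k)$ occurs.
\end{corollary}

\begin{proof}
Since $\rng{A^*}\perp\nullsp{A}$, such a product is a reduced SVD, and it satisfies~\eqref{eq:suff}. Conversely, every solution has this form by~\eqref{eq:spans}. For rank $s$, take for $[U_1\ U_2]$ the first $s$ columns of $V_A$.
\end{proof}

\begin{corollary}\label{cor:projection}
The law $(AB)^+=B^+A^+$ holds if and only if $E=B(AB)^+A$ is an orthogonal projection.
\end{corollary}

\begin{proof}
By~\eqref{eq:penrose}, $E^2=E$. Lemma~\ref{lem:fix} and symmetry give $\rng{E}=\rng{BB^*A^*}$ and $\nullsp{E}^\perp=\rng{E^*}=\rng{A^*AB}$. So the projection $E$ is orthogonal exactly when iii) holds.
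\end{proof}

\section{Miscellaneous}\label{sec:misc}

\begin{example}
For the pair~\eqref{eq:example},
\[B(AB)^+A=\begin{bmatrix}1&0\\2&0\end{bmatrix},\qquad BB^+A^+A=\frac15\begin{bmatrix}1&0\\2&0\end{bmatrix}.\]
The first matrix fixes the line $\rng{B}$ and the second fixes only $0$, so the fixed vectors detect the failure of the law.
\end{example}

\begin{example}\label{ex:order}
The order of the singular values in ii) has to be left free. The law holds for
\[A=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\]
but with decreasing singular values the first entry of the non-zero column $V_A^*U_B$ is always $0$.
\end{example}

\begin{remark}
In~\cite[Theorem~1.2]{Ked} the decompositions in ii) are called ``essential reduced''. We read this as allowing any order, as Example~\ref{ex:order} requires. The alternative $V_A^*U_B=0$ listed there is our case of an empty $Q$. Condition iii) is misprinted there with $BB^*A$ for $BB^*A^*$; the abstract of~\cite{Ked} has the correct form.
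\end{remark}

\begin{remark}\label{rem:credit}
Neither half of Lemma~\ref{lem:fix} is new by itself. The range of the idempotent $B(AB)^+A$ was determined by \v{C}ern\'y~\cite[Theorem~3.1]{Cerny}, and~\cite[Lemma~6.3]{Ked} combines it with Greville's theorem to obtain Corollary~\ref{cor:projection}. The description of the fixed vectors of a product of two orthogonal projections is classical, as is the norm argument for it. That description is used in~\cite[Lemma~9.1]{Ked} to study $\{1,2\}$-inverses. The passage from~\eqref{eq:greville} to v) is Greville's. Choosing singular vectors adapted to $\rng{B}$ and $\rng{A^*}$ is the idea of~\cite[Theorem~5.2]{Ked}, and the factorization of $AB$ in Section~\ref{sec:sufficient} appears in~\cite[Corollary~5.4]{Ked} as a consequence of the law. Our contribution is to derive necessity by equating the two fixed spaces, which we have not seen elsewhere, and to order the remaining steps so that neither direction of Greville's theorem needs a proof of its own.
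\end{remark}

\end{document}
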